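\documentclass{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\trace}{\mathrm{tr}\,}

\begin{document}

\title{Testing for noise bias in an angular power spectrum: optimal Brownian approximation on the cut sky}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hausman test for residual noise bias in CMB maps, which accumulates the differences between the auto- and the cross-power spectrum over the multipoles $\ell\le L$. Its Brownian limit is known for full sky maps with isotropic noise. We prove that, for any bounded mask, any sky signal, and Gaussian noise which may be inhomogeneous, coloured and correlated among detectors, the process is asymptotically a Brownian motion run on an explicit clock. When the mask and the noise amplitudes have bounded variation, the error is exactly of order $\sqrt{(\log L)/L}$ in Wasserstein distance and $(\log L)/\sqrt L$ in Prokhorov distance. Both statements follow from a general theorem, which also gives a necessary and sufficient condition for the Brownian approximation. As an application we obtain thresholds that need no model of the noise covariance; the resulting test detects an error in the noise amplitude at the optimal rate $1/L$.
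\end{abstract}

\pacs{95.75Pq, 98.80Es, 02.50Ng, 02.50Tt}

\section{Introduction}

Maps of the cosmic microwave background (CMB) are compared with cosmological models chiefly through their angular power spectrum. At small angular scales much of the power in a map comes from the instrument, so that the measurement is only as good as the treatment of the noise. With several detectors there are two standard ways to proceed. One may compute the pseudo-$C_\ell$ spectrum of the co-added map and subtract a noise model \cite{hivon}, or correlate the maps of distinct detectors, so that independent noise averages out \cite{hinshaw}. Differences between maps have long been used to check noise models \cite{tegmark}.

Polenta \etal \cite{polenta} turned the comparison of the two estimators into a specification test of Hausman's type \cite{hausman}. For full sky Gaussian maps with isotropic noise, they showed that the cumulative sum $B_L$ of the standardized differences converges in distribution to a standard Brownian motion. Their proof rests on the independence of different multipoles, which is lost when the sky is cut or unevenly observed; these cases were examined by simulation. The review \cite{cabella} presents the test under the same assumptions, and the application in \cite{masi} uses simulated thresholds. On the cut sky, the covariance \cite{efst} and the exact joint law \cite{upham} of Gaussian pseudo-$C_\ell$ estimates have been computed. High frequency asymptotics with missing data are available for needlet statistics, which average over broad bands of multipoles \cite{baldi,fay}, and include tests for bias \cite{geller}. The time series counterpart of $B_L$ is the empirical spectral process \cite{dahlhaus}. We know of no limit theorem for $B_L$ itself on a cut sky.

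Rates of convergence to Brownian motion are the subject of strong approximation theory, which gives logarithmic errors for independent summands with exponential moments \cite{kmt,sakh}. Under dependence, the results of \cite{blw,bkw,liwu} give polynomial errors for sequences generated by independent innovations with decaying influence; the multipoles of a masked map do not come with such a representation. We use instead the martingale embedding method of Eldan, Mikulincer and Zhai \cite{emz}, who estimated the Euclidean norm of the coupling error. The random matrix which appears in it is a Stein kernel, an object used to construct couplings in \cite{chatterjee,lnp}; see also \cite{ruan} for couplings that control all the coordinates of a sum simultaneously. What we add is a bound on the error in each direction separately, and the estimates of mode coupling needed to exploit it.

The aim of the present paper is to remove from the theorem of \cite{polenta} the assumptions of full sky coverage, isotropy and independent detectors, and to replace convergence in distribution by an approximation whose error has the best possible order. Section~\ref{sec:ps} recalls the two estimators and shows that the signal drops out of their difference. Section~\ref{sec:haus} states the general theorem. In Section~\ref{sec:cut} we apply it to masked maps with correlated noise, and in Section~\ref{sec:power} we derive thresholds and power. Section~\ref{sec:con} summarizes the results and their limitations. The longer proofs are collected in the appendix.

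\section{Power spectrum estimators}
\label{sec:ps}

We use real spherical harmonics and write $\langle\cdot\rangle$ for expectation and $\|U\|_p=\langle|U|^p\rangle^{1/p}$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $L$, $p$ or the multipoles.

\subsection{The auto- and the cross-power spectrum}

Suppose that $k\ge2$ detectors observe the same sky through the same beam and mask. The harmonic coefficients of the masked maps are
\begin{equation}
d^i_{\ell m}=a_{\ell m}+a^{N_i}_{\ell m},\qquad i=1,\dots,k .
\end{equation}
Nothing is assumed about the signal $a_{\ell m}$. The noise coefficients are jointly Gaussian with mean zero, and may be correlated in $i$, $\ell$ and $m$. Writing $\bar d_{\ell m}=k^{-1}\sum_i d^i_{\ell m}$, the two estimators are
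\begin{equation}
\fl \widehat C_\ell=\frac1{2\ell+1}\sum_m\bar d_{\ell m}^{\,2}-C^N_\ell,\qquad
\widetilde C_\ell=\frac1{k(k-1)(2\ell+1)}\sum_{i\ne j}\sum_m d^i_{\ell m}d^j_{\ell m},
\end{equation}
where $C^N_\ell$ is the deterministic noise spectrum that the analyst subtracts.

\subsection{The difference of the two estimators}

Let $u_\ell\in\mathbb R^{k(2\ell+1)}$ have components $(d^i_{\ell m}-\bar d_{\ell m})/\sqrt{k(k-1)}$. The signal cancels, so $(u_\ell)$ is a centred Gaussian family. From $\sum_{i\ne j}d^id^j=k^2\bar d^{\,2}-\sum_i(d^i)^2$ we get
\begin{equation}
G_\ell=\widehat C_\ell-\widetilde C_\ell=\frac{|u_\ell|^2}{2\ell+1}-C^N_\ell . \label{eq:G}
\end{equation}
For $k=2$ this cancellation appears in \cite{polenta}. The null hypothesis is that $\langle G_\ell\rangle=0$ for $1\le\ell\le L$. If the noise is independent of the signal and among detectors, it says that $\widehat C_\ell$ has no noise bias. If detectors are correlated, $\langle G_\ell\rangle$ is the difference between the biases of the two estimators.

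\section{The Hausman test}
\label{sec:haus}

Given deterministic numbers $\sigma_\ell>0$, put
\begin{equation}
\fl H_\ell=\frac{G_\ell}{\sigma_\ell},\qquad B_L(r)=\frac1{\sqrt L}\sum_{\ell=1}^{[Lr]}H_\ell,\qquad m_L(r)=\langle B_L(r)\rangle,\qquad r\in[0,1].
\end{equation}
The process of \cite{polenta} corresponds to $\sigma_\ell^2=Var\{G_\ell\}$, and $m_L=0$ under the null hypothesis. Let $R$ be the covariance matrix of $y=(y_1,\dots,y_L)$, where $y_\ell=\ell^{1/4}[(2\ell+1)\sigma_\ell]^{-1/2}u_\ell$. Our only standing assumption is that, for some constant $M\geq1$,
\begin{equation}
\|R\|\le M,\qquad Var\{H_\ell\}\ge 1/M\quad(1\le\ell\le L). \label{eq:A}
\end{equation}

The covariances $\Gamma_{\ell\ell'}=Cov\{H_\ell,H_{\ell'}\}$ are non-negative (see equation~\ref{eq:Gamma}). Let $D_\ell=\sum_{\ell'=1}^L\Gamma_{\ell\ell'}$. We define the \emph{clock} $\tau_L$ by linear interpolation of the values
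\begin{equation}
\tau_L(j/L)=\frac1L\sum_{\ell\le j}D_\ell=Cov\{B_L(j/L),B_L(1)\},\qquad 0\le j\le L .
\end{equation}
To measure the mode coupling, cut the range of multipoles between $j$ and $j+1$, and let $\lambda_\ell(j)$ be the sum of $\Gamma_{\ell\ell'}$ over the $\ell'$ lying on the side opposite to $\ell$. Set
\begin{equation}
\kappa_L^2=\max_{0\le j\le L}\sum_{\ell=1}^L\lambda_\ell(j)^2,\qquad
\Lambda_L=\max_{0\le j\le L}\sum_{\ell\le j}\lambda_\ell(j).
\end{equation}
A \emph{coupling} is a joint law for the noise and a standard Brownian motion $B$. Its error is
\begin{equation}
\Delta_L=\sup_{r\in[0,1]}|B_L(r)-m_L(r)-B(\tau_L(r))| .
\end{equation}

\begin{theorem}\label{th:main}
Assume equation~\ref{eq:A} and $L\ge3$. All constants below depend only on $k$ and $M$.

(i) There is a coupling such that, for every $p\ge1$,
\begin{equation}
\|\Delta_L\|_p\lesssim(1+\kappa_L)\sqrt{\frac{p\,(p+\log L)}{L}} . \label{eq:upper}
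\end{equation}

(ii) Every coupling satisfies $\langle\Delta_L\rangle\gtrsim\sqrt{(\log L)/L}$. Moreover, there is $c>0$ such that, for $L$ large enough, every coupling satisfies $P\{\Delta_L>\varepsilon_L\}>\varepsilon_L$ with $\varepsilon_L=cL^{-1/2}\log L$.

(iii) Let $L\to\infty$ with $k$ and $M$ fixed. If $\Lambda_L=o(L)$, the coupling in (i) satisfies $\langle\Delta_L\rangle\to0$. Conversely, if $\sup_r|B_L-m_L-Y_L|\to0$ in probability for some processes $Y_L$ with independent increments, then $\Lambda_L=o(L)$.
\end{theorem}

Taking $p=\log L$ in equation~\ref{eq:upper} and using Markov's inequality gives, for a constant $c'$,
\begin{equation}
P\left\{\Delta_L>c'(1+\kappa_L)L^{-1/2}\log L\right\}\le 1/L . \label{eq:tail}
\end{equation}
Let $\mathcal W_p$ be the infimum of $\|\Delta_L\|_p$ over all couplings, and $\pi_L$ the infimum of those $\varepsilon$ for which some coupling has $P\{\Delta_L>\varepsilon\}\le\varepsilon$. These are the Wasserstein and the Prokhorov distance, in the uniform norm, between $B_L-m_L$ and $B\circ\tau_L$. Whenever $\kappa_L$ stays bounded, the theorem determines both of them: for fixed $p$ and large $L$,
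\begin{equation}
\mathcal W_p\asymp\sqrt{\frac{\log L}{L}},\qquad \pi_L\asymp\frac{\log L}{\sqrt L}. \label{eq:rates}
\end{equation}

Consider first full sky maps with jointly isotropic noise, and $\sigma_\ell^2=Var\{G_\ell\}>0$. The block of $R$ at multipole $\ell$ consists of $2\ell+1$ copies of a $k\times k$ matrix $R_\ell$, and $1=Var\{H_\ell\}=2\ell^{-1}(2\ell+1)\trace R_\ell^2$. Hence equation~\ref{eq:A} holds with $M=1$, whatever the noise spectra, while $\kappa_L=0$ and $\tau_L(r)=r$. The theorem of \cite{polenta} is thus a special case. Here the summands are independent, and the upper bound on $\pi_L$ could also be taken from \cite{sakh}. The point of Theorem~\ref{th:main} is that dependence need not cost even a logarithmic factor.

The idea of the proof is simple. The vector $(H_\ell-\langle H_\ell\rangle)$ is the final value of a martingale, whose covariation is governed by a random matrix $T$ with mean $\Gamma$. We drive a Gaussian vector with independent components and covariance $D=\mathrm{diag}(D_\ell)$ by the same Brownian motion. The error in a direction $v$ is then controlled by $|(T-D)v|$. For a partial sum $|v|$ is of order $\sqrt L$, but the clock has been chosen so that $|(\Gamma-D)v|\le\kappa_L$: only the covariance that crosses the cut contributes.

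\section{Effect of partial sky coverage and noise correlation}
\label{sec:cut}

Let $\Pi_\ell$ be the projection onto the harmonics of degree $\ell$, acting on each component of a vector valued function on the sphere. A \emph{multiplier} is the operator of multiplication by a matrix of bounded measurable functions. A \emph{filter} is a bounded operator that commutes with every $\Pi_\ell$. We assume that the vector of masked noise maps is
\begin{equation}
A\zeta,\qquad A=\mbox{a finite sum of finite products of multipliers and filters}, \label{eq:model}
\end{equation}
where $\zeta$ is a finite family of independent Gaussian white noises. For example, the noise of detector $i$ may be
\begin{equation}
W\left(\phi_i\zeta_i+F_i\zeta_i'+\psi_iF_0\zeta_0\right).
\end{equation}
Here $W$ is the mask and $\phi_i$ the position dependent amplitude of the white noise. The filter $F_i$ can be any bounded function of $(\ell,m)$ in any coordinate frame, which allows for coloured noise and stripes. The last term is correlated among detectors. In this example $\langle|u_\ell|^2\rangle\gtrsim\ell$ as soon as some $W\phi_i$ does not vanish almost everywhere.

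\begin{theorem}\label{th:cut}
Assume equation~\ref{eq:model} and $\langle|u_\ell|^2\rangle\gtrsim\ell$ for $\ell\ge1$. Let $\sigma_\ell\asymp\ell^{-1/2}$; the choice $\sigma_\ell^2=Var\{G_\ell\}$ has this property.

(i) Equation~\ref{eq:A} holds with $M$ independent of $L$, and $\Lambda_L=o(L)$. Hence $\mathcal W_1\to0$.

(ii) If the entries of all the multipliers have bounded variation, then $\kappa_L\lesssim1$. Hence the distances have the exact orders given in equation~\ref{eq:rates}.
\end{theorem}

Part (i) requires no regularity of the mask. Part (ii) covers any cut of finite perimeter, for instance a finite union of pixels or discs, without apodization. No smoothness in $\ell$ or $m$ is required of the filters.

\subsection{Inhomogeneous white noise}

If $A$ is a multiplier, the covariance of $u$ is multiplication by a $k\times k$ matrix function $w$, which we assume is not almost everywhere zero. Put $\omega_h=(4\pi)^{-1}\sum_{i,j}\|\Pi_hw_{ij}\|^2_{L^2}$, and let $P_h$ be the Legendre polynomial of degree $h$.

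\begin{corollary}\label{co:white}
In this case, if $(\ell+\frac12)\sigma_\ell^2\to\bar\sigma^2>0$, then $B_L-m_L$ converges in distribution to $\sqrt\gamma\,B$, where $\gamma=\bar\sigma^{-2}\sum_{h\ge0}\omega_h$. For $\sigma_\ell^2=Var\{G_\ell\}$ this gives
\begin{equation}
\gamma=\frac{\sum_h\omega_h}{\sum_h\omega_hP_h(0)^2}. \label{eq:gamma}
\end{equation}
\end{corollary}

Since $P_h(0)^2\le1/4$ for $h\ge1$, equation~\ref{eq:gamma} gives $\gamma>1$ unless $w$ is almost everywhere constant. Thus the standard Brownian limit fails on every non-trivial cut, even if each $H_\ell$ is standardized exactly. If instead the full sky variance formula is applied to the masked noise spectra, then $\bar\sigma^2=\omega_0$. For uniform noise on a fraction $f_{sky}$ of the sphere this gives $\gamma=1/f_{sky}$, in agreement with the mode counting rule of \cite{hivon}.

\section{Thresholds and power}
\label{sec:power}

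We work in the setting of Theorem~\ref{th:cut}(ii), where $D_\ell\asymp1$ by equation~\ref{eq:D}. Let $v_L=\tau_L(1)=Var\{B_L(1)\}\asymp1$. The three statistics of \cite{polenta} become
\begin{equation}
\fl s_1=\frac{\sup_rB_L(r)}{\sqrt{v_L}},\qquad s_2=\frac{\sup_r|B_L(r)|}{\sqrt{v_L}},\qquad s_3=\frac1{v_L^2}\int_0^1B_L(r)^2\,d\tau_L(r).
\end{equation}
Their Brownian counterparts $s_1^0,s_2^0,s_3^0$ are $\sup B$, $\sup|B|$ and $\int B^2$ over $[0,1]$.

Confidence levels that do not depend on noise estimation were left as an open problem in \cite{polenta}. To obtain them for this test, take $\sigma_\ell=\ell^{-1/2}$, split $\{1,\dots,L\}$ into consecutive blocks of length $\asymp\sqrt L$, and define
\begin{equation}
\widehat v_L=\frac1L\sum_{\mathrm{blocks}\ I}\Big(\sum_{\ell\in I}H_\ell\Big)^2 .
\end{equation}
Let $\widehat s_1,\widehat s_2$ be $s_1,s_2$ with $\widehat v_L$ in place of $v_L$. They involve only the data and the spectrum $C^N_\ell$ that is being tested.

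\begin{corollary}\label{co:test}
Under the null hypothesis,
\begin{eqnarray}
\sup_x|P\{s_i\le x\}-P\{s_i^0\le x\}|\lesssim L^{-1/2}\log L,\qquad i=1,2,3, \label{eq:size}\\
\sup_x|P\{\widehat s_i\le x\}-P\{s_i^0\le x\}|\lesssim L^{-1/4}\log L,\qquad i=1,2. \label{eq:stud}
\end{eqnarray}
Suppose instead that $C^N_\ell=f_n\langle|u_\ell|^2\rangle/(2\ell+1)$, and put $\theta=L|1-f_n|$. If $\theta\to\infty$, the tests based on $s_2$ and $\widehat s_2$ have power tending to one at any fixed level. If $\theta\to0$, no test based on $u_1,\dots,u_L$ has asymptotic power above its level.
\end{corollary}

To prove this, note that $s_1$, $s_2$ and $\sqrt{s_3}$ are Lipschitz functionals of $B_L$ in the uniform norm. Evaluated on $B\circ\tau_L$, they have by Brownian scaling the laws of $s^0_1$, $s^0_2$ and $(s^0_3)^{1/2}$, whose densities are bounded. Equation~\ref{eq:size} therefore follows from equation~\ref{eq:tail}.

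Next, $\widehat v_L^{1/2}$ is the Euclidean norm of the vector of the $O(\sqrt L)$ block increments of $B_L$. It differs by $O(L^{1/4}\Delta_L)$ from the same norm for $B\circ\tau_L$. The latter increments are independent Gaussians, with variances $O(L^{-1/2})$ that add up to $v_L$. Gaussian concentration and equation~\ref{eq:tail} give $|\widehat v_L^{1/2}-v_L^{1/2}|\lesssim L^{-1/4}\log L$ with probability $1-O(1/L)$. The densities of $s_1^0$ and $s_2^0$ remain bounded after multiplication by $x$, and equation~\ref{eq:stud} follows from equation~\ref{eq:size}.

Under the alternative, the $\langle H_\ell\rangle$ all have the same sign and $|\langle H_\ell\rangle|\asymp\theta\sqrt\ell/L$. Hence $|m_L(1)|\asymp\theta$, while the block increments of $m_L$ have Euclidean norm $O(\theta L^{-1/4})$. The centred parts of $B_L(1)$ and of the vector of block increments are bounded in probability. Thus $s_2$ and $\widehat s_2$ diverge in probability when $\theta\to\infty$. Finally, the null and the alternative give Gaussian laws in dimension at most $k(L+1)^2$ whose covariances differ by the factor $f_n$. For $\theta\to0$ their Kullback--Leibler divergence is $O(\theta^2)$, so their total variation distance tends to zero. This completes the proof.

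\section{Conclusions}
\label{sec:con}

The Brownian description of the Hausman process survives masking, uneven coverage, coloured noise and correlations among detectors, provided that time is measured by the clock $\tau_L$. Under equation~\ref{eq:A} it holds if and only if $\Lambda_L=o(L)$. For masks and amplitudes of bounded variation, its accuracy in the Wasserstein and the Prokhorov distance has the same order as in the ideal full sky case, and this order cannot be improved. The test can be calibrated from the data alone without losing the optimal detection rate.

Some questions remain open. We have assumed Gaussian noise, and Theorem~\ref{th:cut} concerns scalar maps rather than polarization. The constants have not been evaluated, and we have run no simulations, so we make no numerical claim at a given $L$. Finally, the optimality in equation~\ref{eq:rates} concerns the whole process; the bounds in equations~\ref{eq:size} and~\ref{eq:stud} for individual statistics may not be sharp.

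\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection*{Preliminary bounds}

Let $z$ be a standard Gaussian vector and $p\ge2$. We use the following standard facts, in which the constants are absolute. If $f$ is $1$-Lipschitz, then $P\{f(z)>\langle f(z)\rangle+x\}\le e^{-x^2/2}$ for $x>0$. If $f$ is locally Lipschitz with polynomial growth, the Maurey--Pisier inequality \cite{pisier} gives
\begin{equation}
\|f(z)-\langle f(z)\rangle\|_p\lesssim\sqrt p\,\|\,|\nabla f(z)|\,\|_p . \label{eq:pisier}
\end{equation}
Applying this to $|Qz|$ and then to $z^TQz$ shows that $\|z^TQz-\trace Q\|_p\lesssim\sqrt p\,\|Q\|_\HS+p\|Q\|$ for symmetric $Q$. A continuous martingale $N$ starting from zero, with quadratic variation $[N]$, satisfies \cite{carlen}
\begin{equation}
\|N_1\|_p\lesssim\sqrt p\,\|[N]_1^{1/2}\|_p . \label{eq:bdg}
\end{equation}
For any random variables,
\begin{equation}
\Big\|\max_{1\le j\le n}|U_j|\Big\|_p\le n^{1/p}\max_j\|U_j\|_p . \label{eq:union}
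\end{equation}
If $p\ge4$ and $\|U_j-U_i\|_p\le b\sqrt{j-i}$ for $0\le i<j\le n$, then
\begin{equation}
\Big\|\max_{j\le n}|U_j-U_0|\Big\|_p\le\sum_{s\ge0:\,2^s\le n}(n2^{-s})^{1/4}\,b\,2^{s/2}\lesssim b\sqrt n . \label{eq:chain}
\end{equation}
Indeed, the binary expansion of $j$ writes $U_j-U_0$ as a sum of at most one increment over a dyadic interval of each length $2^s$, and equation~\ref{eq:union} applies to each length.

We now assume equation~\ref{eq:A} and write $\kappa=\kappa_L$ and $y=R^{1/2}z$. Here $\Pi_\ell$ is the projection onto the block $y_\ell$; its rank is at most $3k\ell$. By equation~\ref{eq:G},
\begin{equation}
\fl X_\ell:=H_\ell-\langle H_\ell\rangle=z^TA_\ell z-\trace A_\ell,\qquad A_\ell=\ell^{-1/2}R^{1/2}\Pi_\ell R^{1/2}.
\end{equation}
Setting $\rho_{\ell\ell'}=\|\Pi_\ell R\,\Pi_{\ell'}\|_\HS^2=\rho_{\ell'\ell}$, we have
\begin{equation}
\fl \Gamma_{\ell\ell'}=2\,\trace A_\ell A_{\ell'}=\frac{2\rho_{\ell\ell'}}{\sqrt{\ell\ell'}},\qquad\sum_{\ell'}\rho_{\ell\ell'}=\|\Pi_\ell R\|_\HS^2\lesssim\ell . \label{eq:Gamma}
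\end{equation}
Thus $\sum_{\ell'}\Gamma_{\ell\ell'}\sqrt{\ell'}\lesssim\sqrt\ell$, and Schur's test gives $\|\Gamma\|\lesssim1$.

For $v\in\mathbb R^L$ let $A_v=\sum_\ell v_\ell A_\ell$. If $v$ is the indicator of $(i,j]$, then $\|A_v\|\le M/\sqrt{i+1}$ and $2\|A_v\|_\HS^2=v^T\Gamma v\lesssim j-i$. The sums $S_j=X_1+\dots+X_j$ therefore satisfy
\begin{equation}
\|S_j-S_i\|_p\lesssim\sqrt{p(j-i)}+p . \label{eq:S}
\end{equation}
From $D_\ell=\Gamma_{\ell\ell}+\lambda_\ell(\ell)+\lambda_\ell(\ell-1)$, equation~\ref{eq:Gamma} and $\|\Gamma\|\lesssim1$ we also get
\begin{equation}
\fl 1/M\le D_\ell\lesssim1+\kappa,\qquad D_1\lesssim1,\qquad\sum_{i<\ell\le j}D_\ell\lesssim\sqrt{L(j-i)} . \label{eq:D}
\end{equation}
Finally, if $v$ is the indicator of $[1,j]$, the components of $(\Gamma-D)v$ are $\pm\lambda_\ell(j)$. Hence $|(\Gamma-D)v|\le2\kappa$ for the indicator $v$ of any interval.

\subsection*{The coupling}

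Let $T(z)$ be the positive semidefinite matrix with entries $2(A_\ell z)\cdot(A_{\ell'}z)$. Its mean is $\Gamma$.

\begin{lemma}\label{le:couple}
There is a Gaussian vector $Z\sim N(0,D)$, defined jointly with $X$, such that for all $v\in\mathbb R^L$ and $p\ge2$
\begin{equation}
\|v\cdot(X-Z)\|_p\lesssim\sqrt p\,\|\,|(T(z)-D)v|\,\|_p .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $\xi_t$ be a standard vector Brownian motion with $\xi_1=z$. By It\^o's formula, $X_\ell(t)=\xi_t^TA_\ell\xi_t-t\,\trace A_\ell$ satisfies $dX_\ell(t)=2A_\ell\xi_t\cdot d\xi_t$. The martingale $D^{-1/2}X(t)$ thus has covariation $2tV_t\,dt$, where
\[
V_t=D^{-1/2}\,T(\xi_t/\sqrt t)\,D^{-1/2}.
\]
Let $J_t$ be the projection onto the range of $V_t$, let $\beta'$ be an independent Brownian motion in $\mathbb R^L$, and define, using the pseudo-inverse,
\[
d\beta_t=(2tV_t)^{-1/2}D^{-1/2}dX(t)+(I-J_t)\,d\beta'_t .
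\]
By L\'evy's characterization $\beta$ is a standard Brownian motion. Since $(I-J_t)D^{-1/2}dX(t)$ has zero quadratic variation, $D^{-1/2}X=\int_0^1\sqrt{2t}\,V_t^{1/2}d\beta_t$. Put $Z=D^{1/2}\int_0^1\sqrt{2t}\,d\beta_t$, which has law $N(0,D)$. Then
\[
v\cdot(X-Z)=\int_0^1\sqrt{2t}\,\big[(V_t^{1/2}-I)D^{1/2}v\big]\cdot d\beta_t .
\]
As $(\sqrt x-1)^2\le(x-1)^2$ for $x\ge0$, the spectral theorem gives $|(V_t^{1/2}-I)b|\le|(V_t-I)b|$ for every vector $b$. Using $D_\ell\geq1/M$, the quadratic variation of the last integral is at most
\[
M\int_0^12t\,|(T(\xi_t/\sqrt t)-D)v|^2\,dt .
\]
Since $\xi_t/\sqrt t$ has the law of $z$, the lemma follows from equation~\ref{eq:bdg} and Minkowski's inequality in $L^{p/2}$. \hfill$\square$

\medskip
Let $E_j=\sum_{\ell\le j}(X_\ell-Z_\ell)$, with $E_j=E_L$ for $j>L$.

\begin{lemma}\label{le:incr}
For $1\le i<j$ and $p\ge2$,
\begin{equation}
\|E_j-E_i\|_p\lesssim\sqrt p\,\Big(1+\kappa+\sqrt{\log(j/i)}+p/\sqrt i\Big).
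\end{equation}
\end{lemma}

\noindent\emph{Proof.} We may assume $j\le L$. Let $v$ be the indicator of $(i,j]$ and $\Phi(z)=(T(z)-\Gamma)v$, so that $\Phi_\ell(z)=2(z^TA_\ell A_vz-\trace A_\ell A_v)$. By Lemma~\ref{le:couple} and $|(\Gamma-D)v|\le2\kappa$, it suffices to estimate $\|\,|\Phi|\,\|_p$. First,
\[
\langle|\Phi|^2\rangle\le8\sum_\ell\|A_\ell A_v\|_\HS^2\le8M^2\sum_{\ell=1}^L\ \sum_{i<\ell'\le j}\frac{\rho_{\ell\ell'}}{\ell\ell'}\lesssim1+\log(j/i).
\]
For the last step, bound $1/(\ell\ell')$ by $1/(\ell i)$ if $\ell\le i$, by $(\ell^{-2}+\ell'^{-2})/2$ if $i<\ell\le j$, and by $\ell'^{-2}$ if $\ell>j$; then use equation~\ref{eq:Gamma}.

Next, let $\nu(x)=\max_\ell\ell^{-1/2}|\Pi_\ell x|$. For any non-zero matrix $Q$ and $t>0$, Gaussian concentration gives
\[
P\big\{\ell^{-1/2}|\Pi_\ell Qz|>\|Q\|(\sqrt{3k}+t)\big\}\le e^{-\ell t^2/2}.
\]
Summing over $\ell$ shows that $\|\nu(Qz)\|_p\lesssim\sqrt p\,\|Q\|$. For a unit vector $\alpha\in\mathbb R^L$, orthogonality of the $\Pi_\ell$ gives $|A_\alpha x|\le M^{1/2}\nu(R^{1/2}x)$. The gradient of $\alpha\cdot\Phi$ is $2(A_\alpha A_v+A_vA_\alpha)z$. Taking the supremum over $\alpha$, we find that almost everywhere
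\[
\big|\nabla|\Phi|\big|\lesssim\nu(R^{1/2}A_vz)+\|A_v\|\,\nu(R^{1/2}z).
\]
The right hand side has $L^p$ norm $\lesssim\sqrt{p/i}$. By equation~\ref{eq:pisier}, $\|\,|\Phi|\,\|_p\lesssim\langle|\Phi|^2\rangle^{1/2}+p/\sqrt i$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:main}}

(i) We may assume $p\ge4$. Put $q=p+\log L$, and let $n_1,n_2$ be the smallest integers with $2^{n_1}\ge p$ and $2^{n_2}\ge q^2$. With $U_n=\max_{2^n<j\le2^{n+1}}|E_j-E_{2^n}|$,
\begin{equation}
\fl \max_j|E_j|\le\max_{j\le2^{n_1}}|E_j|+\sum_{n_1\le n<n_2}U_n+\max_{n\ge n_2}|E_{2^n}-E_{2^{n_2}}|+\max_{n\ge n_2}U_n . \label{eq:split}
\end{equation}
We show that each term has $L^p$ norm $\lesssim(1+\kappa)\sqrt{pq}$.

The first term involves at most $2p$ indices. Bounding $S_j$ and $Z_1+\dots+Z_j$ separately by equations~\ref{eq:S} and~\ref{eq:D}, and using equation~\ref{eq:union}, we obtain $\lesssim(1+\kappa)p$.

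For the second term, Lemma~\ref{le:incr} and equation~\ref{eq:union} with exponent $p+n$ give
\[
\|U_n\|_p\lesssim(1+\kappa)\sqrt{p+n}+(p+n)^{3/2}2^{-n/2}.
\]
Since $2^{n_1}\ge p$ and $n_2\lesssim\log q$, the sum is $\lesssim(1+\kappa)\sqrt p\,(\log q)^{3/2}+p\lesssim(1+\kappa)\sqrt{pq}$.

For the third term, Lemma~\ref{le:incr} gives $\|E_{2^n}-E_{2^{n'}}\|_p\lesssim(1+\kappa)\sqrt{p(n-n')}$ when $n>n'\ge n_2$. The sequence is constant once $2^n\ge L$, so equation~\ref{eq:chain} yields $\lesssim(1+\kappa)\sqrt{p\log L}$.

The fourth term is a maximum of at most $L$ distinct non-zero differences, each of $L^q$ norm $\lesssim(1+\kappa)\sqrt q$. As $L^{1/q}\le e$, equation~\ref{eq:union} gives the same bound for the maximum.

Now set $B(\tau_L(j/L))=L^{-1/2}(Z_1+\dots+Z_j)$, and complete $B$ to a Brownian motion with independent bridges. On each of the $L$ cells $[(j-1)/L,j/L)$ the process $B_L-m_L$ is constant. By equations~\ref{eq:union} and~\ref{eq:D}, the largest oscillation of $B\circ\tau_L$ on a cell has $L^q$ norm $\lesssim\sqrt{(1+\kappa)q/L}$. Since $\Delta_L$ is at most this oscillation plus $L^{-1/2}\max_j|E_j|$, equation~\ref{eq:upper} follows.

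\medskip
(ii) In cell $j$, take the second difference at the points $(j-1)/L$, $(j-\frac23)/L$ and $(j-\frac13)/L$. It vanishes for $B_L-m_L$, and would also vanish for its polygonal version. For $B\circ\tau_L$ these second differences are independent centred Gaussians with variances $2D_j/(3L)\gtrsim1/L$. Each is at most $4\Delta_L$ in absolute value, whence $\langle\Delta_L\rangle\gtrsim\sqrt{(\log L)/L}$.

For the second claim, diagonalize $A_1$. It has at most $3k$ non-zero eigenvalues, which lie in $[0,M]$ and whose squares add up to at least $1/(2M)$. Thus $X_1\ge(6kM)^{-1/2}\chi^2_1-3kM$ for a chi-square variable $\chi^2_1$, and $P\{X_1>2x\}\gtrsim e^{-c_1x}$ for $x\ge0$ and a constant $c_1$. On the other hand $Z_1=\sqrt L\,B(\tau_L(1/L))$ has variance $D_1\lesssim1$. For every coupling,
\[
P\{\sqrt L\,\Delta_L>x\}\ge P\{X_1>2x\}-P\{Z_1>x\}.
\]
With $x=(\log L)/(4c_1)$ and $L$ large, the right hand side is $\gtrsim L^{-1/4}$, which exceeds $x/\sqrt L$.

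\medskip
(iii) Fix $\varepsilon\in(0,1)$ and split each $\lambda_\ell(j)$ according to whether $\ell'\le\varepsilon L$ or $\ell'>\varepsilon L$. The first parts form a vector of squared norm $\lesssim\varepsilon L$, because $\Gamma$ has non-negative entries and $\|\Gamma\|\lesssim1$. The second parts are each $\lesssim\varepsilon^{-1/2}$ by equation~\ref{eq:Gamma}, and their sum is at most $2\Lambda_L$. Hence $\kappa^2\lesssim\varepsilon L+\varepsilon^{-1/2}\Lambda_L$, so that $\Lambda_L=o(L)$ implies $\kappa=o(\sqrt L)$.

Now divide $[0,L]$ at integer points into $O(1/\varepsilon)$ pieces of length $O(\varepsilon L)$. At the division points $\|E_j\|_4\lesssim1+\kappa+\sqrt{\log L}=o(\sqrt L)$, by Lemma~\ref{le:incr} with $i=1$ and $\|E_1\|_4\lesssim1$. By equations~\ref{eq:S} and~\ref{eq:chain}, the fourth moments of the oscillations of $S_j/\sqrt L$ on the pieces have sum $\lesssim\varepsilon$. By equation~\ref{eq:D}, $\tau_L$ increases by $O(\sqrt\varepsilon)$ on each piece and by $O(1)$ in total, so the corresponding sum for $B\circ\tau_L$ is $\lesssim\sqrt\varepsilon$. Therefore $\limsup\|\Delta_L\|_4\lesssim\varepsilon^{1/8}$, and $\varepsilon$ is arbitrary.

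Conversely, let $j$ attain the maximum in $\Lambda_L$. The pair $(S_j,S_L-S_j)/\sqrt L$ is centred, is bounded in $L^4$, and has covariance $\Lambda_L/L$. It differs from a pair of independent increments of $Y_L$ by a quantity that tends to zero in probability. Every subsequential limit in distribution thus has independent centred components, and uniform integrability gives $\Lambda_L/L\to0$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:cut}}

The covariance operator $K$ of $u$ is obtained from $AA^*$ by multiplication with constant matrices. It is therefore a finite sum of finite products of multipliers and filters, and in particular it is bounded. We have
\[
\frac{2\langle|u_\ell|^2\rangle^2}{k(2\ell+1)}\le2\|\Pi_\ell K\Pi_\ell\|_\HS^2=Var\{|u_\ell|^2\}\lesssim\ell ,
\]
so that $Var\{G_\ell\}\asymp1/\ell$. For $\sigma_\ell\asymp\ell^{-1/2}$ the factor relating $y_\ell$ to $u_\ell$ is $\asymp1$. Thus equation~\ref{eq:A} holds, and $\rho_{\ell\ell'}\asymp\|\Pi_\ell K\Pi_{\ell'}\|^2_\HS$.

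For a finite interval $I$ of non-negative integers and real $h\ge1$, let $I^h$ be the set of multipoles within distance $h$ of $I$, and let $\Pi_I=\sum_{\ell\in I}\Pi_\ell$. For a bounded operator $Q$ define
\[
e_Q(I,h)=\|(1-\Pi_{I^h})Q\,\Pi_I\|_\HS,\qquad\eta_Q(h)=\sup_{\ell\ge0}\frac{e_Q(\{\ell\},h)^2}{\ell+h}.
\]

\begin{lemma}\label{le:leak}
If $Q$ is a finite sum of finite products of multipliers and filters, then $\eta_Q(h)\to0$ as $h\to\infty$. If the multipliers have bounded variation, there is $\delta\in(0,1]$ such that, for all $I$ and $h\geq1$,
\begin{equation}
\eta_Q(h)\lesssim h^{-\delta},\qquad e_Q(I,h)^2\lesssim(\max I+h)\,\frac{|I|+h}{h}, \label{eq:leak}
\end{equation}
with constants depending on $Q$.
\end{lemma}

\noindent\emph{Proof.} For a filter $e_Q=0$. For a multiplier it suffices to consider one entry $W$. Let $W_{>h}$ be its part of degree greater than $h$. The remaining part changes degrees by at most $h$, by the triangle rule. The addition theorem $\sum_mY_{\ell m}^2=(2\ell+1)/(4\pi)$ then gives
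\[
e_W(I,h)^2\le\|W_{>h}\Pi_I\|_\HS^2=\frac{\|W_{>h}\|_{L^2}^2}{4\pi}\sum_{\ell\in I}(2\ell+1).
\]
This proves the first claim for multipliers. Suppose that $W$ has total variation $TV(W)<\infty$. For a rotation $O$ through the angle $\vartheta$,
\[
\|W\circ O-W\|_{L^2}^2\le2\|W\|_{L^\infty}\|W\circ O-W\|_{L^1}\le2\|W\|_{L^\infty}TV(W)\,\vartheta .
\]
Averaged over the axis, the left hand side equals $2\sum_\ell(1-\chi_\ell)\|\Pi_\ell W\|^2_{L^2}$, where
\[
\chi_\ell=\frac{\sin[(\ell+\frac12)\vartheta]}{(2\ell+1)\sin(\vartheta/2)}\le1
\]
is the normalized character. For $\vartheta=\pi/h$ we have $\chi_\ell\le1/2$ whenever $\ell>h$. Hence $\|W_{>h}\|^2_{L^2}\lesssim1/h$, and equation~\ref{eq:leak} holds for multipliers with $\delta=1$.

All the claims are preserved by sums, and they are trivial for $1\le h\le2$. For products, inserting $1=\Pi_{I^g}+(1-\Pi_{I^g})$ between the factors gives
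\begin{equation}
e_{QQ'}(I,g+h)\le\|Q\|\,e_{Q'}(I,g)+\|Q'\|\,e_Q(I^g,h). \label{eq:prod}
\end{equation}
With $g=h$, this shows that the second bound in equation~\ref{eq:leak} passes to products. Also, $e_Q(I^g,h)^2\le\sum_{\ell'\in I^g}e_Q(\{\ell'\},h)^2$, and $e_Q$ is non-increasing in $h$. Applying equation~\ref{eq:prod} with $I=\{\ell\}$, we obtain
\[
\eta_{QQ'}(2h)\lesssim\eta_{Q'}(g)+g\,\eta_Q(h),\qquad1\le g\le h .
\]
Letting $h\to\infty$ and then $g\to\infty$ proves the first claim for $QQ'$. If both factors satisfy equation~\ref{eq:leak} with exponent $\delta$, the choice $g=h^{\delta/2}$ gives the exponent $\delta^2/2$ for the product. \hfill$\square$

\medskip
We can now prove part (i). For $\ell\le j$, equation~\ref{eq:Gamma} gives $\lambda_\ell(j)\le2\ell^{-1}\sum_{\ell'>j}\rho_{\ell\ell'}$. This is always $\lesssim1$, and it is $\lesssim\eta_K(h)$ when $h\le\ell\le j-h$. Hence $\Lambda_L\lesssim h+L\eta_K(h)$ for every $h\geq1$, and so $\Lambda_L=o(L)$.

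For part (ii), fix $j\geq1$. Call a pair $\ell\le j<\ell'$ \emph{far} if $\ell'>4\ell$, and \emph{near} otherwise. If $\ell\in I_n=[2^n,2^{n+1})$ and the pair is far, then $\ell'$ is at distance greater than $2^n$ from $I_n$. By equation~\ref{eq:leak},
\[
\sum_{\mathrm{far\ pairs}}\Gamma_{\ell\ell'}\lesssim\sum_{n:\,2^n\le j}\frac{e_K(I_n,2^n)^2}{\sqrt{2^nj}}\lesssim\sum_{n:\,2^n\le j}\sqrt{2^n/j}\lesssim1 .
\]
Thus the far pairs contribute a vector of bounded norm to $(\lambda_\ell(j))_\ell$.

Let $\lambda'_\ell$ be the contribution of the near pairs. These have both members in $(j/4,4j]$, so that $\Gamma_{\ell\ell'}\lesssim\rho_{\ell\ell'}/j$. In particular $\lambda'_j,\lambda'_{j+1}\lesssim1$. Group the other $\ell\in(j/4,4j]$ according to $h\le|\ell-j-\frac12|<2h$, where $h=1,2,4,\dots$ and $h\le4j$. Each group consists of at most two intervals $I$, with $|I|\le h$, and all multipoles across the cut are at distance greater than $h$ from $I$. The two bounds in equation~\ref{eq:leak} give
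\[
\max_{\ell\in I}\lambda'_\ell\lesssim\max_{\ell\in I}\frac{e_K(\{\ell\},h)^2}{j}\lesssim h^{-\delta},\qquad\sum_{\ell\in I}\lambda'_\ell\lesssim\frac{e_K(I,h)^2}{j}\lesssim1 .
\]
Therefore $\sum_\ell(\lambda'_\ell)^2\lesssim1+\sum_{n\ge0}2^{-n\delta}\lesssim1$, uniformly in $j$ and $L$. This proves $\kappa_L\lesssim1$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{co:white}}

Here $\langle|u_\ell|^2\rangle=(2\ell+1)(4\pi)^{-1}\int\trace w\,d\Omega$, so Theorem~\ref{th:cut} applies. Let $t^h_{\ell\ell'}$ be the square of the Wigner $3j$ symbol with upper row $(\ell,\ell',h)$ and lower row zero. It is symmetric in $\ell,\ell'$, vanishes for $|\ell-\ell'|>h$, and satisfies $\sum_{\ell'}(2\ell'+1)t^h_{\ell\ell'}=1$ \cite{vmk}. The usual mode coupling formula \cite{hivon,efst} gives
\[
Cov\{G_\ell,G_{\ell'}\}=\frac{2\|\Pi_\ell\,w\,\Pi_{\ell'}\|^2_\HS}{(2\ell+1)(2\ell'+1)}=2\sum_h\omega_ht^h_{\ell\ell'} .
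\]
Thus $\Gamma_{\ell\ell'}=\sum_h\omega_hb^h_{\ell\ell'}$, where $b^h_{\ell\ell'}=2t^h_{\ell\ell'}/(\sigma_\ell\sigma_{\ell'})$. For fixed $h$, $\sum_{\ell'}b^h_{\ell\ell'}\to\bar\sigma^{-2}$ as $\ell\to\infty$. Moreover $b^h_{\ell\ell'}\lesssim(\ell+\ell')t^h_{\ell\ell'}$, so that $\sum_{\ell,\ell'\le L}b^h_{\ell\ell'}\lesssim L$ uniformly in $h$. Dominated convergence in $h$ gives $\tau_L(r)\to\gamma r$, and the convergence is uniform because $\tau_L$ is monotone. The first claim follows from Theorem~\ref{th:cut}(i).

For the second claim, $t^h_{\ell\ell}=0$ when $h$ is odd. With $c_g=(2g)!/(2^gg!)^2=|P_{2g}(0)|$, the closed form of the $3j$ symbol \cite{vmk} reads, for $\ell\ge g$,
\[
t^{2g}_{\ell\ell}=\frac{c_g^2\,c_{\ell-g}}{(2\ell+2g+1)\,c_{\ell+g}} .
\]
Hence $(2\ell+1)t^h_{\ell\ell}\to P_h(0)^2$ for every $h$. Since $(2\ell+1)t^h_{\ell\ell}\le1$, dominated convergence gives $(\ell+\frac12)Var\{G_\ell\}\to\sum_h\omega_hP_h(0)^2\ge\omega_0>0$, which proves equation~\ref{eq:gamma}. \hfill$\square$

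\end{document}
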